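# MOREAU-YOSIDA APPROXIMATION WITHOUT THE KADEC PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every infinite-dimensional reflexive Banach space has an equivalent strictly convex, Fréchet differentiable norm for which the Moreau-Yosida infimum of some $C^1$ Lipschitz function is never attained, and some closed hypersurface has no nearest point to any point outside it. On a Hilbert space the norm can be $C^\infty$ and the function real analytic. No such example exists for a real analytic norm on a reflexive space.

## 1. INTRODUCTION

In [7] Correa, Jofré, and Thibault proved that, on a reflexive Banach space, monotonicity of the Clarke subdifferential forces a lower semicontinuous function $f$ to be convex. The finite-dimensional case is due to Poliquin [14]. Their argument passes to a Kadec norm and shows that the infimum

$$f_\lambda(a)=\inf_y\Big[f(y)+\frac1{2\lambda}\|a-y\|^2\Big]$$

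is attained wherever $f_\lambda$ has a Fréchet subgradient. Once $f$ has a continuous affine minorant, monotonicity is needed only for the subgradients produced by these minimizers. The theorem has since been proved in all Banach spaces by other means [8, 11]. Those proofs do not tell whether the minimizers exist, or detect convexity, when the norm is not Kadec.

For an indicator function this is a question about nearest points. Lau [13] showed that, for a Kadec norm on a reflexive space, a generic point has a nearest point in a given nonempty closed set. Konyagin [12] showed that this fails for every other norm; see also Edelstein [10]. Borwein and Fitzpatrick [3] left open whether, in a reflexive space, a nonempty proper closed set must contain a nearest point to at least *one* outside point. Borwein [2] repeated the question, also for strictly convex smooth renormings of Hilbert space. We know of no earlier answer.

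We show that the answer is negative in every infinite-dimensional reflexive space. There is one $C^1$ Lipschitz function $f$ such that, for a dense set of strictly convex and Fréchet differentiable norms, the expression defining $f_\lambda(a)$ has not even a local minimum, whatever $a$ and $\lambda$ are. The level sets of $f$ have no nearest points to outside points (Theorem 3.4). On a Hilbert space this happens with a strictly convex $C^\infty$ norm and a real analytic $f$ (Theorem 3.5).

The regularity of the norm cannot be raised from $C^\infty$ to analytic. A real analytic norm on a reflexive space need not be Kadec, and the attainment lemma of [7] can fail for it. We prove that an approximate form of the lemma survives. It is enough to give nearest points and the characterization of convexity (Theorems 4.4 and 4.5).

## 2. DEFINITIONS AND PROPERTIES

Throughout, $E$ is a real reflexive Banach space, $\|\cdot\|$ is an equivalent norm on it, and $k=\frac12\|\cdot\|^2$. Functions $f:E\to\mathbb R\cup\{+\infty\}$ are proper and lower semicontinuous, and have a continuous affine minorant.

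The norm is *Kadec* if weak and norm convergence of sequences agree on its unit sphere. Smoothness of a norm always refers to $E\setminus\{0\}$. A function is *real analytic* if, near each point $x$, its value at $x+h$ is $\sum_m A_m(h,\dots,h)$, where the $A_m$ are $m$-linear forms with $\|A_m\|\le Cs^{-m}$ for some $C,s>0$.

An *$\eta$-minimizer* for $f_\lambda(a)$ is a point $y$ with $f(y)+\lambda k((a-y)/\lambda)\le f_\lambda(a)+\eta$. We write $p\in\partial^Ff(y)$ if $f(y)$ is finite and $f(y+h)\ge f(y)+\langle p,h\rangle-o(\|h\|)$.

2.1. **Definition.** We write $p\in\partial^Mf(y)$ if, for some $a\in E$ and $\lambda>0$, the infimum $f_\lambda(a)$ is attained at $y$ and

$$p\in\partial^Ff(y)\cap\partial^Fk\big((a-y)/\lambda\big).$$

For a Fréchet differentiable norm, the displayed condition reduces to $p=k'((a-y)/\lambda)$. For a Hilbert norm, $\partial^M$ is the usual proximal subdifferential. For a Kadec norm, the proofs of [7, Lemmas 3.6 and 3.7] show that $f$ is convex as soon as $\partial^Mf$ is monotone.

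We use the following known facts.

2.2. **Property** (see [1]). Each $f_\lambda$ is finite and has a continuous affine minorant, and minimizing sequences are bounded. The map $(a,\lambda)\mapsto f_\lambda(a)$ is Lipschitz on bounded sets on which $\lambda$ stays away from $0$. Moreover $f_{\lambda+\sigma}=(f_\lambda)_\sigma$ and $f=\sup_\lambda f_\lambda$.

2.3. **Property** (Stegall [15]). Let $g$ be continuous and bounded below on a nonempty closed bounded convex subset $D$ of a reflexive space. There are arbitrarily small continuous linear functionals $\ell$ such that $g+\ell$ attains its minimum on $D$ at a point to which all minimizing sequences converge.

2.4. **Property.** A locally Lipschitz function on $E$ has Fréchet subgradients on a dense set [5]. It is convex if its Fréchet subdifferential is monotone [7, Property 2.6 and Theorem 3.8].

2.5. **Property** [9, Chapters II and VII]. Every equivalent norm on $E$ is a limit, uniformly on bounded sets, of strictly convex Fréchet differentiable norms. The space $c_0$ has an equivalent $C^1$ norm.

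## 3. THE CONSTRUCTION

In this section $E$ is infinite dimensional, with a fixed reference norm $|\cdot|$.

Take a normalized basic sequence and extend its coefficient functionals to a bounded sequence in $E^*$. Along a subsequence these converge weakly to a functional that vanishes on the basic sequence. Subtracting the limit makes them weakly null. Splitting into subsequences, we obtain a biorthogonal system

$$(e_0,e_0^*),\qquad (e_{j,n},e^*_{j,n})\quad(j,n\ge1),$$

whose functionals have norm at most some $\kappa$. Let $H_j$ be the closed span of $(e_{j,n})_n$, and put

$$T_jx=(\langle e^*_{j,n},x\rangle)_n,\qquad Q_j(x)=\kappa^{-2}\sum_n2^{-n}\langle e^*_{j,n},x\rangle^2 .$$

Then $Q_j(x)\le|x|^2$, the form $Q_j$ is positive on $H_j\setminus\{0\}$, and $Q_j(e_{j,n})\to0$ as $n\to\infty$.

We regard $T_j$ as an operator into $Y=c_0$. If $E$ is a Hilbert space, we take the system orthonormal, $\kappa=1$, and $Y=\ell_2$ instead. The unit vectors of $Y$ are denoted by $b_n$.

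The first lemma is a smooth version of a familiar device in examples without nearest points (see [3, 12]): a separated set carrying values that approach an unattained bound. The new point will be to use it at infinitely many scales, in independent directions.

3.1. **Lemma.** *There is a $C^1$ Lipschitz function $\theta:Y\to(-1,1)$ such that, for every $z\in Y$,*

$$\liminf_n\theta(z+b_n)=-1,\qquad\limsup_n\theta(z+b_n)=1 .$$

*If $Y=\ell_2$, then $\theta$ extends holomorphically to the complexification, with $|\theta(x+iy)|\le e^{6|y|^2}$.*

*Proof.* Choose finitely supported vectors $d_m$ such that both $(d_{2m})$ and $(d_{2m+1})$ are dense in $Y$. Choose $n_1<n_2<\cdots$ with $n_m$ beyond the supports of $d_1,\dots,d_m$. Put $z_m=d_m+b_{n_m}$ and $\gamma_m=(-1)^m(1-1/m)$. Thus $z_m(n_m)=1$ and $z_m(n_l)=0$ for $l>m$. In particular the $z_m$ are $1$-separated.

The two limit relations hold for any Lipschitz $\theta:Y\to(-1,1)$ with $\theta(z_m)=\gamma_m$. Indeed, let $m\to\infty$ through indices of a prescribed parity with $d_m\to z$. Then $z+b_{n_m}-z_m\to0$.

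For $Y=c_0$, Property 2.5 provides a $C^1$ Lipschitz function $\beta:Y\to[0,1]$ with $\beta(0)=1$ that vanishes outside the ball of radius $1/3$. Take $\theta(z)=\sum_m\gamma_m\beta(z-z_m)$.

For $Y=\ell_2$, take

$$\theta(z)=\sum_m\gamma_m\,e^{-|z-z_m|^2}\,\pi_m(z),\qquad \pi_m(z)=\sin^2\frac{\pi z(n_m)}2\prod_{l>m}\cos^2\frac{\pi z(n_l)}2 .$$

The $\pi_m$ are nonnegative, their sum telescopes to at most $1$, and $\pi_m(z_m)=1$. Hence $|\theta|<1$ and $\theta(z_m)=\gamma_m$.

For complex $z=x+iy$, read $|z-z_m|^2$ as the sum of the squares of the coordinates. The exponential then has modulus at most $e^{|y|^2}$. The identity $|\sin\zeta|^2+|\cos\zeta|^2=\cosh(2\operatorname{Im}\zeta)$ gives, by induction on partial sums,

$$\sum_m|\pi_m(z)|\le\prod_l\cosh(\pi y(n_l))\le e^{\pi^2|y|^2/2}.$$

A locally bounded pointwise limit of holomorphic functions is holomorphic. So $\theta$ is holomorphic and satisfies the stated bound. By Cauchy's estimate it is Lipschitz on real $\ell_2$. $\square$

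Let $L$ be a Lipschitz constant of $\theta$. For $\alpha>0$ put $\alpha_j=\alpha\exp(-32^j)$ and

$$f(x)=\langle e_0^*,x\rangle+\sum_{j\ge1}\alpha_j\,\theta(4^jT_jx).\tag{1}$$

This function is $C^1$ and Lipschitz, and $f-e_0^*$ is bounded. In the Hilbert case the complexified series converges uniformly on bounded sets, so $f$ is real analytic. Since $f(x+se_0)=f(x)+s$, each level set $S_c=\{f=c\}$ is a graph over the hyperplane $\ker e_0^*$.

We look for norms with the following two properties.

(A) For all $a\in E$ and $\lambda>0$, the function $f+\frac1{2\lambda}\|a-\cdot\|^2$ has no local minimum.

(B) For all $c\in\mathbb R$ and $a\notin S_c$, the function $\|a-\cdot\|$ has no local minimum on $S_c$.

3.2. **Definition.** A vector $u\ne0$ is *flat* for $\|\cdot\|$ if there are $t_j\in H_j$ with $t_j\to0$ such that, for all large $j$,

$$\limsup_n\|u-t_j+4^{-j}e_{j,n}\|\le\|u\| .$$

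3.3. **Lemma.** *Let $\|\cdot\|$ be Fréchet differentiable. Suppose that $u\neq0$ is flat whenever the derivative of the norm at $u$ is a multiple of $f'(y)$ for some $y$. Then* (A) *and* (B) *hold.*

*Proof.* Let $y$ be a local minimizer in (A) or (B), and put $u=y-a$. Since $f'(y)\ne0$, Fermat's rule in the first case and Lagrange's rule in the second show that $u\neq0$ and that the derivative of the norm at $u$ is a multiple of $f'(y)$. So $u$ is flat.

Put $y_{j,n}=y-t_j+4^{-j}e_{j,n}$. These points tend to $y$ as $j\to\infty$, uniformly in $n$. Passing from $y$ to $y_{j,n}$ changes only the $j$th term of (1), so

$$f(y_{j,n})-f(y)=\alpha_j\big[\theta\big(4^jT_j(y-t_j)+b_n\big)-\theta(4^jT_jy)\big].$$

For every large $j$ we therefore have

$$\liminf_nf(y_{j,n})<f(y)<\limsup_nf(y_{j,n}),\qquad\limsup_n\|y_{j,n}-a\|\le\|y-a\|.\tag{2}$$

This contradicts local minimality in (A).

In case (B), let $U=\{x:\|x-a\|<\|u\|\}$. There is an open ball $V$ about $y$ such that $U\cap V$ misses $S_c$. Then $f-c$ has constant sign on the convex set $U\cap V$. Fix a large $j$. By (2), for suitable $s_n\to0$ the points $a+(1-s_n)(y_{j,n}-a)$ eventually lie in $U\cap V$. Since $f$ is Lipschitz, (2) also shows that $f-c$ takes each sign at infinitely many of them. This is a contradiction. $\square$

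3.4. **Theorem.** *Let $E$ be an infinite-dimensional reflexive space and let $f$ be given by* (1). *Every equivalent norm on $E$ is a limit, uniformly on bounded sets, of strictly convex Fréchet differentiable norms satisfying* (A) *and* (B).

*Proof.* By Property 2.5 it suffices to approximate a strictly convex Fréchet differentiable norm $N$. Let $N\le C|\cdot|$, take $0<\sigma<1/C$, and put $c_j=\sigma2^{-j}$. For sequences $t=(t_j)$ with $t_j\in H_j$ and $\gamma(t):=\sup_j|t_j|/c_j<\infty$, let $W(t)=\sum_jQ_j(t_j)$. Define

$$\|u\|^2=\inf\Big\{\max\big(N(v),\gamma(t)\big)^2+W(t)\ :\ u=v+\sum_jt_j\Big\}.$$

This is a quotient seminorm, and $\|u\|\le N(u)\le(1+C\sigma)\|u\|$. So it is an equivalent norm, and it tends to $N$ as $\sigma\to0$.

The infimum is attained. Indeed, we may restrict $t$ to the set $\gamma(t)\le N(u)$, which is compact for the product of the weak topologies, and the expression is lower semicontinuous there. At a minimizer $(v,t)$ we have $\gamma(t)\le N(v)$, since otherwise shrinking $t$ slightly would lower the expression. Hence

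$$\|u\|^2=N(v)^2+W(t),\tag{3}$$

and $v\ne0$ if $u\neq0$.

*Strict convexity.* Suppose that $u$, $u'$ and their midpoint have norm $1$, and let $(v,t)$ and $(v',t')$ be minimizers for $u$ and $u'$. Their average is a minimizer for the midpoint, and strict convexity of $W$ forces $t=t'$. By (3), $N(v)=N(v')=N((v+v')/2)$. Thus $v=v'$ and $u=u'$.

*Differentiability.* Let $\|u\|=1$, with minimizer $(v,t)$, and let $p=N'(v)$. Then $\langle p,u\rangle\ge(1-C\sigma)N(v)>0$. For $h\in\ker p$ we have $N(v+h)\ge N(v)\ge\gamma(t)$, whence

$$\|u+h\|^2\le N(v+h)^2+W(t)=1+o(|h|).$$

Decomposing a general $h$ along $\mathbb Ru\oplus\ker p$ and using homogeneity, we get $\|u+h\|\le1+\langle p,h\rangle/\langle p,u\rangle+o(|h|)$. A convex function with such an upper estimate is Fréchet differentiable at $u$.

*Flatness.* Let $u\ne0$, with minimizer $(v,t)$. For large $j$ we have $4^{-j}\le c_jN(v)$. Replacing $t_j$ by $4^{-j}e_{j,n}$ then preserves the inequality $\gamma\le N(v)$. So

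$$\|u-t_j+4^{-j}e_{j,n}\|^2\le\|u\|^2+Q_j(4^{-j}e_{j,n}),$$

and the last term tends to $0$ as $n\to\infty$. As $t_j\to0$, every nonzero vector is flat, and Lemma 3.3 applies. $\square$

To obtain a $C^\infty$ norm we flatten the sphere only where Lemma 3.3 requires it.

3.5. **Theorem.** *Let $E$ be an infinite-dimensional Hilbert space. Arbitrarily close to the Hilbert norm there is a strictly convex $C^\infty$ norm for which the real analytic function* (1) *satisfies* (A) *and* (B), *provided $\alpha$ is small enough.*

*Proof.* Write $u=se_0+q$ and $q=q_0+\sum_{j\ge1}q_j$, where $q_j\in H_j$ and $q_0$ is orthogonal to $e_0$ and to all $H_j$. Let $\chi$ be a convex $C^\infty$ function on $\mathbb R$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. For $\sigma>0$ and $c_j=\sigma2^{-j}$ put

$$\Phi(u)=s^2+2\sigma^2\chi\Big(\frac{|q|^2}{2\sigma^2}\Big)+\sigma\Big[|q_0|^2+\sum_{j\ge1}Q_j(q_j)+\sum_{j\ge1}2^{-j^2}c_j\,\chi\Big(\frac{|q_j|}{c_j}\Big)\Big].$$

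For $m\ge1$, the $m$th derivative of the $j$th term of the last series is bounded by $C_m2^{-j^2}c_j^{1-m}$. So $\Phi$ is $C^\infty$. It is even, it vanishes at $0$, and its quadratic terms make it strictly convex. Also

$$|u|^2-4\sigma^2\le\Phi(u)\le|u|^2+\sigma(|u|^2+|u|).$$

Thus $\{\Phi\le1\}$ is the unit ball of a strictly convex norm $\|\cdot\|$, which tends to $|\cdot|$ as $\sigma\to0$. Convexity gives $\|u\|\le\max(1,\Phi(u))$, and $\langle\Phi'(u),u\rangle\ge1$ on the unit sphere. By the implicit function theorem the norm is $C^\infty$.

Assume $2\alpha L<\sigma$. Let $\Phi(u)=1$ and suppose that $\Phi'(u)$ is a multiple of $f'(y)$. By Lemma 3.3 it is enough to show that $\rho u$ is flat for every $\rho>0$.

Evaluation at $e_0$ gives $\Phi'(u)=2sf'(y)$, where $|s|\le1$. Evaluation at $q_0$ gives $q_0=0$. Since $4^j\alpha_j\le\alpha2^{-j^2}$, evaluation at $q_j$ gives

$$\sigma2^{-j^2}\chi'(|q_j|/c_j)\,|q_j|\le2\alpha L\,2^{-j^2}|q_j| .$$

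Hence $|q_j|<2c_j$ for all $j\ge1$.

The second term of $\Phi$ vanishes at every vector obeying these bounds, because $4\sum c_j^2<2\sigma^2$. So, as soon as $4^{-j}/\rho\le c_j$,

$$\Phi\big(u-q_j+\rho^{-1}4^{-j}e_{j,n}\big)\le1+\sigma Q_j\big(\rho^{-1}4^{-j}e_{j,n}\big)\longrightarrow1\quad(n\to\infty).$$

Thus $\rho u$ is flat, with $t_j=\rho q_j$. $\square$

In both theorems $\partial^Mf$ is empty everywhere, hence monotone. Yet $f$ is not convex, since for a continuous convex function on $E$ every infimum $f_\lambda(a)$ is attained.

3.6. **Remark.** (1) The proof of Lemma 3.3 also gives (A) for the bounded function $\arctan f$.

(2) The phenomenon occurs for a classical norm: the norm on $L_2[0,1]$ with unit ball $B_{L_2}+B_{L_\infty}$, which is dual to $\|\cdot\|_2+\|\cdot\|_1$. It is Fréchet differentiable because its ball is a union of Hilbert unit balls. Partition $[0,1]$ into intervals $I_j$ of length $2^{-j-1}$, $j\ge0$. Let $e_0$ be supported on $I_0$, and let $(e_{j,n})_n$ be the normalized Walsh basis of $L_2(I_j)$. If $u=\|u\|(v+q)\neq0$ with $v\in B_{L_2}$ and $q\in B_{L_\infty}$, then $t_j=\|u\|\,q1_{I_j}$ shows that $u$ is flat.

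## 4. ANALYTIC NORMS

In this section the norm of $E$ is real analytic, and $f$ is again any function as in §2. The norm is strictly convex, since constancy on a segment of the sphere would extend to a whole line.

For $p\in E^*$, let $u(p)$ be the unique minimizer of $k-p$. Then $p=k'(u(p))$ and $\|u(p)\|=\|p\|$. By reflexivity, every minimizing sequence $(u_n)$ of $k-p$ converges weakly to $u(p)$, and then $k(u_n)\to k(u(p))$. In particular, $u(p_i)\to u(p)$ weakly whenever $p_i\to p$ in norm.

The next lemma is the part of the argument of [4] and [7, Lemma 3.7] that does not use the Kadec property.

4.1. **Lemma.** *If $p\in\partial^Ff_\lambda(a)$ and $(y_n)$ is minimizing for $f_\lambda(a)$, then $u_n=(a-y_n)/\lambda$ is minimizing for $k-p$.*

*Proof.* Take positive $t_n\to0$ such that $y_n$ is a $t_n^2$-minimizer. For $v\in E$ and large $n$, convexity of $k$ gives

$$t_n\langle p,v-u_n\rangle-o(t_n)\le f_\lambda\big(a+t_n(v-u_n)\big)-f_\lambda(a)\le t_n\big[k(v)-k(u_n)\big]+t_n^2 .$$

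Divide by $t_n$ and let $n\to\infty$. $\square$

The construction in §3 uses asymptotically flat pieces of the sphere of arbitrarily small size. For an analytic norm, such pieces extend to a size that is locally bounded below.

4.2. **Lemma.** *For each $\bar u\ne0$ there is $R>0$ with the following property. If $\|u-\bar u\|<R$ and $K(w)=k(u+w)-k(u)-\langle k'(u),w\rangle$, then:*

(i) *if $K(w_n)\to0$ and $\|w_n\|\to\rho\in(0,R)$, then $K(Rw_n/\rho)\to0$;*

(ii) *if $K(w_n)\to0$ and $\|w_n\|\le R$, then $K'(w_n)\to0$ in norm.*

*Proof.* Choose $R$ so that the expansion of $k$ at $\bar u$ is valid for $\|h\|<4R$, with $\|A_m\|\le C(4R)^{-m}$.

The functions $t\mapsto K(tw_n/\|w_n\|)$ extend to uniformly bounded holomorphic functions on the disc of radius $2R$. Since $K$ is convex and nonnegative with $K(0)=0$, they tend to $0$ on $(0,\rho)$. By Vitali's theorem they tend to $0$ locally uniformly on the disc. This proves (i).

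The derivative $K'$ is Lipschitz on the ball of radius $2R$, say with constant $\Lambda$. Since $K\ge0$, we obtain $\|K'(w_n)\|\le K(w_n)/s+\Lambda s$ for $0<s<R$. This proves (ii). $\square$

We now show that failure of attainment forces a jump of the map $p\mapsto u(p)$. The penalization in the proof is in the spirit of the mean value inequality of Clarke and Ledyaev [6].

4.3. **Lemma.** *Let $p\in\partial^Ff_\lambda(a)$, and suppose that* (i) *and* (ii) *hold for $u=u(p)$ and some $R>0$. If the infimum $f_\lambda(a)$ is not attained, there are $a_i\in E$, $\lambda_i>0$ and $p_i\in\partial^Ff_{\lambda_i}(a_i)$ such that*

$$\|p_i-p\|\to0,\qquad\|u(p_i)-u\|\ge R/8 .$$

*Moreover, any choice of $(1/i)$-minimizers for $f_{\lambda_i}(a_i)$ is a minimizing sequence for $f_\lambda(a)$.*

*Proof.* *Step 1: change of variables.* Put $\bar y=a-\lambda u$, $K_\mu(x)=\mu K(x/\mu)$, and

$$g(z)=f(\bar y+z)-\langle p,z\rangle-f_\lambda(a)+\lambda k(u),\qquad G(x,\mu)=\inf_z\big[g(z)+K_\mu(x-z)\big].$$

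Substituting $y=\bar y+z$ gives

$$G(x,\mu)=f_\mu(\bar y+\mu u+x)-\langle p,x\rangle-f_\lambda(a)+(\lambda-\mu)k(u).\tag{4}$$

Thus $G(0,\lambda)=0$ and $G(x,\lambda)\ge-o(\|x\|)$. By convexity of $K$,

$$K_{\mu+\tau}(x+x')\le K_\mu(x)+K_\tau(x'),\qquad G(0,\mu+\tau)=\inf_x\big[G(x,\mu)+K_\tau(-x)\big],\tag{5}$$

and $G$ is nonincreasing in $\mu$.

By Lemma 4.1, every minimizing sequence $(z_n)$ for $G(0,\lambda)$ satisfies $K(-z_n/\lambda)\to0$, and hence $g(z_n)\to0$. Let $r$ be the infimum of $\liminf\|z_n\|$ over these sequences. A diagonal argument gives one with $\|z_n\|\to r$. We have $r>0$, for otherwise lower semicontinuity would make $\bar y$ a minimizer.

Put $\nu=\min(\lambda,r/R)$. Then $K(-z_n/\nu)\to0$, by (i) if $\nu<\lambda$. Therefore

$$G(0,\nu)=0.\tag{6}$$

*Step 2: a comparison function.* For $\sigma>0$ and $0<\mu\le\lambda$, write $\tau=\lambda+\sigma-\mu$ and

$$\Gamma_\sigma(x,\mu)=G(x,\mu)+K_\tau(-x).$$

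By (5), $\Gamma_\sigma\ge-\omega(\sigma)$, where $\omega(\sigma)=-G(0,\lambda+\sigma)\ge0$.

We claim that $\omega(\sigma)=o(\sigma)$. There are constants such that $G(x,\lambda)\ge-C\|x\|$ and $K(x)\ge(C+1)\|x\|-C'$ for all $x$. So $G(x,\lambda)+K_\sigma(-x)$ is nonnegative for $\|x\|\ge C'\sigma$, and is at least $-o(\sigma)$ for the other $x$. The claim follows from (5).

Next suppose that

$$\sigma_i\to0,\qquad\|x_i\|\le r/2,\qquad\limsup_i\Gamma_{\sigma_i}(x_i,\mu_i)\le0,\tag{7}$$

and let $z_i$ be a $(1/i)$-minimizer for $G(x_i,\mu_i)$. By (5),

$$g(z_i)+K_{\lambda+\sigma_i}(-z_i)\le g(z_i)+K_{\mu_i}(x_i-z_i)+K_{\tau_i}(-x_i)\le o(1).$$

So $(z_i)$ is bounded and is minimizing for $G(0,\lambda)$. Then $g(z_i)\to0$, and consequently

$$K_{\mu_i}(x_i-z_i)\to0,\qquad K_{\tau_i}(-x_i)\to0.\tag{8}$$

If $\mu_i\to0$, the first relation gives $\|x_i-z_i\|\to0$, contrary to the definition of $r$. Hence there is $\mu_0\in(0,\nu)$ such that

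$$\Gamma_\sigma(x,\mu_0)>\mu_0\quad\text{whenever }\sigma<\mu_0\text{ and }\|x\|\le r/2.\tag{9}$$

*Step 3: penalization.* Let $\varepsilon=R/4$ and $D=\{(x,\mu):\|x\|\le r/2,\ \mu_0\le\mu\le\nu\}$. Put

$$\delta=\sigma+\frac{4\omega(\sigma)}{\varepsilon\sigma},\qquad\Psi(x,\mu)=\big(\|x\|^2+(\varepsilon\sigma/4)^2\big)^{1/2}-\varepsilon(\nu-\mu).$$

Note that $\delta\to0$ as $\sigma\to0$. By Property 2.3 there is a linear functional $\ell$ on $E\times\mathbb R$ such that $\Gamma_\sigma+\delta(\Psi+\ell)$ attains its minimum on $D$, at $(x,\mu)$ say. We take $\ell$ so small that $|\ell|\le\varepsilon\sigma/4$ on $D$, that $|\ell(w,0)|\le\|w\|$ for all $w$, and that $|\ell(w,1)|\le\varepsilon/2$ for $\|w\|\le\varepsilon/2$.

Comparison with $(0,\nu)$, using (6), gives

$$\Gamma_\sigma(x,\mu)+\delta\Psi(x,\mu)\le\tfrac34\delta\varepsilon\sigma .$$

Since $\Gamma_\sigma\ge-\delta\varepsilon\sigma/4$, it follows that

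$$\|x\|\le\varepsilon(\nu+\sigma-\mu)\le\varepsilon\tau,\qquad\Gamma_\sigma(x,\mu)\le\delta\varepsilon\tau.\tag{10}$$

Now $\varepsilon\nu\le r/4$. For small $\sigma$ we therefore have $\|x\|<r/2$, and also $\mu>\mu_0$ by (9).

Minimality in $x$ shows that $G(\cdot,\mu)$ has a Fréchet subgradient $q$ at $x$ with

$$\|q-K'(-x/\tau)\|\le2\delta.\tag{11}$$

By (4), $p+q\in\partial^Ff_\mu(\bar y+\mu u+x)$.

*Step 4: the jump.* Let $(z_n)$ be minimizing for $G(x,\mu)$ and put $w_n=(x-z_n)/\mu$. By Lemma 4.1, $w_n$ converges weakly to $w=u(p+q)-u$. For small $s>0$, all the points $(x-sw_n,\mu-s)$ lie in $D$, and (5) gives

$$\Gamma_\sigma(x-sw_n,\mu-s)\le g(z_n)+(\mu-s)K(w_n)+K_\tau(-x)+sK(w_n).$$

The right side tends to $\Gamma_\sigma(x,\mu)$. By minimality,

$$\liminf_n\,(\Psi+\ell)(x-sw_n,\mu-s)\ge(\Psi+\ell)(x,\mu).$$

Since $\Psi$ is Fréchet differentiable and $(w_n)$ is bounded, letting $s\to0$ yields

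$$0\ge(\Psi+\ell)'(x,\mu)(w,1)\ge\varepsilon-\|w\|+\ell(w,1).$$

By the choice of $\ell$, this forces $\|w\|\ge\varepsilon/2=R/8$.

*Step 5: convergence.* Carry out Steps 3 and 4 for a sequence $\sigma_i\to0$, obtaining $x_i,\mu_i,q_i$. Set $a_i=\bar y+\mu_iu+x_i$, $\lambda_i=\mu_i$ and $p_i=p+q_i$. By (10), condition (7) holds, which gives the assertion about minimizers.

It remains to show that $q_i\to0$. By (10), (11) and (ii), it suffices that $K(-x_i/\tau_i)\to0$. Along a subsequence on which $\tau_i$ stays away from $0$, this follows from (8). Along one on which $\tau_i\to0$, (10) gives

$$0\le K(-x_i/\tau_i)\le\delta_i\varepsilon-G(x_i,\lambda)/\tau_i\le o(1),$$

because $\|x_i\|\le\varepsilon\tau_i$ and $G(x,\lambda)\ge-o(\|x\|)$. $\square$

4.4. **Theorem.** *Let $E$ be reflexive with a real analytic norm, and let $p\in\partial^Ff_\lambda(a)$. For every $\eta>0$ there are an $\eta$-minimizer $y$ for $f_\lambda(a)$ and $p'\in\partial^Mf(y)$ with $\|p'-p\|<\eta$.*

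*Proof.* If $p=0$, Lemma 4.1 shows that minimizing sequences converge to $a$. We then take $y=a$ and $p'=0$.

Otherwise we may assume $\eta<\|p\|/2$. Let $P$ be the set of $p'$ with $\|p'-p\|<\eta$ for which there are $a'\in E$ and $\lambda',\eta'>0$ such that $p'\in\partial^Ff_{\lambda'}(a')$ and every $\eta'$-minimizer for $f_{\lambda'}(a')$ is an $\eta$-minimizer for $f_\lambda(a)$. The set $u(P)$ is nonempty, bounded, and at positive distance from $0$.

Apply Property 2.3 to the zero function on the closed convex hull of $u(P)$. We obtain a functional $\varphi$ whose minimizing sequences in $u(P)$ all converge to one point $\bar u$. Necessarily $\bar u\ne0$. Take $R$ from Lemma 4.2. There is $\beta>\inf_{u(P)}\varphi$ such that

$$v\in u(P),\ \varphi(v)<\beta\quad\Longrightarrow\quad\|v-\bar u\|<R/16 .$$

Choose $p'\in P$ with $\varphi(u(p'))<\beta$, together with corresponding $a',\lambda',\eta'$.

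Suppose that the infimum $f_{\lambda'}(a')$ is not attained, and let $p_i\to p'$ be given by Lemma 4.3. By the last assertion of that lemma, $p_i\in P$ for large $i$. Since $u(p_i)\to u(p')$ weakly, eventually $\varphi(u(p_i))<\beta$. Then $\|u(p_i)-u(p')\|<R/8$, a contradiction.

So the infimum is attained at some $y$, and $y$ is an $\eta$-minimizer for $f_\lambda(a)$. Lemma 4.1 gives $(a'-y)/\lambda'=u(p')$. Hence $p'\in\partial^Mf(y)$. $\square$

4.5. **Theorem.** *Let $E$ be reflexive with a real analytic norm, and let $f$ be proper and lower semicontinuous with a continuous affine minorant.*

(a) *The function $f$ is convex if and only if $\partial^Mf$ is monotone.*

(b) *The domain of $\partial^Mf$ is dense in the domain of $f$.*

(c) *If $S\subset E$ is nonempty and closed, the points of $S$ that are nearest to some point outside $S$ are dense in the boundary of $S$.*

*Proof.* (a) Necessity follows from $\partial^Mf\subset\partial^Ff$. For sufficiency we follow [7]. Let $p\in\partial^Ff_\lambda(a)$ and $\tilde p\in\partial^Ff_\lambda(\tilde a)$. Theorem 4.4 gives minimizing sequences $(y_n)$ and $(\tilde y_n)$, with $p_n\in\partial^Mf(y_n)$ tending to $p$ and $\tilde p_n\in\partial^Mf(\tilde y_n)$ tending to $\tilde p$. By Lemma 4.1 and the monotonicity of $\partial^Mf$ and $k'$,

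$$\langle p-\tilde p,a-\tilde a\rangle=\lim_n\langle p_n-\tilde p_n,y_n-\tilde y_n\rangle+\lambda\langle p-\tilde p,u(p)-u(\tilde p)\rangle\ge0 .$$

By Property 2.4 each $f_\lambda$ is convex, and hence so is $f=\sup_\lambda f_\lambda$.

(b) Let $f(z)<\infty$ and $\lambda_i\to0$. By Property 2.4 and Theorem 4.4 there are $a_i$ with $\|a_i-z\|\le\lambda_i$ and $y_i$ in the domain of $\partial^Mf$ such that

$$f(y_i)+\|a_i-y_i\|^2/(2\lambda_i)\le f(z)+2\lambda_i .$$

Since $f$ has a continuous affine minorant, $y_i\to z$.

(c) Let $f$ be the indicator function of $S$. Arbitrarily near a given boundary point there is $a\notin S$ with some $p\in\partial^Ff_1(a)$. By Lemma 4.1, $\|p\|=\operatorname{dist}(a,S)>0$. For small $\eta$, Theorem 4.4 gives $y\in S$ with $\|a-y\|\le2\operatorname{dist}(a,S)$ and a nonzero element of $\partial^Mf(y)$. Such a $y$ is nearest to a point outside $S$. $\square$

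**Example.** Theorem 4.5 is not covered by the Kadec case, and Theorem 4.4 cannot assert that $f_\lambda(a)$ itself is attained. On $E=\mathbb R\times\ell_2$ put $Q(q)=\sum_n2^{-n}q(n)^2$ and

$$\Phi(s,q)=s^2+\frac{Q(q)}{1-|q|^2}\qquad(|q|<1).$$

This function is even and analytic. It is convex because its second term is a nonnegative quadratic form divided by a positive concave function. The set $\{\Phi\le1\}$ is closed, since its limit points satisfy $Q(q)\le1-|q|^2$, which excludes $|q|=1$. By the implicit function theorem it is the unit ball of an equivalent real analytic norm.

We have $\|(s,q)\|\ge|s|$, and $\|(1,tb_n)\|\to1=\|(1,0)\|$ for $|t|<1$. So the norm is not Kadec.

Let $f(s,q)=s+\theta(2q)$, with $\theta$ from Lemma 3.1, and let $\lambda\ge1$. Every value of the expression defining $f_\lambda(s,q)$ exceeds $s-1-\lambda/2$. This bound is approached along a subsequence of the points $(s-\lambda,q+b_n/2)$. Thus, for every $\lambda\ge1$, the function $f_\lambda$ is affine and its defining infimum is attained nowhere.
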